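# Identification of Analytic Nonadditive Random Functions from Their Aggregate, When the Unobservables Are Dependent and Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an outcome that aggregates $K$ unobserved components and is measured with an independent error of unknown distribution. Each component is an unknown increasing function of its own unobservable, and it depends on its own covariates. We show that dependence among the unobservables identifies the components. No covariate value has to switch a component off, and the covariates may vary over an arbitrarily small range. We assume that the functions are analytic in the unobservables, that the unobservables are bounded below with a regular density near their lowest point, and that the covariates change the dispersion of the components. For a sum of $K\ge3$ components, pairwise dependence at the lowest point then suffices. Two components are covered under an added curvature condition. When $K\ge 3$ and the covariates also move the lower bounds separately, an unknown analytic aggregator is identified too. The distributions of the unobservables and of the error are identified if the density of the former is analytic or, for sums, under an analytic single crossing condition. With independent unobservables, identification can fail.

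**Keywords:** nonparametric identification, nonadditive random term, aggregation, dependent unobservables, random coefficients, Laplace transform

## 1. Introduction

Economic data often record a total and not its parts. A household reports its expenditure but not that of each member. A firm reports its cost but not that of each plant. Final output is recorded and intermediate products are not. Each part has its own observable determinants and its own unobservable. It is usual to let one random term stand for all these unobservables. If the outcome increases in that term, conditional quantiles identify the model (Matzkin (2001, 2003)). But every unit must then keep its rank when the covariates change, and with several unobservables this is generally false. The quantiles then reveal local averages of the effects of the covariates, and not the distribution of those effects (Hoderlein and Mammen (2007)).

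Matzkin (2001, Section 4) keeps the parts separate. She considers an outcome $r(n_1(X_1,\varepsilon_1),\dots,n_K(X_K,\varepsilon_K))$ and asks whether individual random behavior can be recovered from the aggregate. Her Theorem 3 gives a positive answer under three conditions. The aggregator $r$ is known. Each component can be switched off, meaning that it is a known constant at some value of its covariates. The unobservables are mutually independent, failing which she obtains only their marginal distributions. The second condition is the most demanding, since it amounts to observing each component alone.

We show that, for analytic functions of unobservables that are bounded below, all three conditions can be dispensed with. In fact, it is the failure of independence that makes the switch-off values unnecessary. When the components are independent, randomness can be moved among them, or between them and a measurement error, without changing the data. When they are dependent, such a transfer changes the way their covariates interact in the distribution of the total.

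We first consider a sum, observed with an independent error. Suppose that the covariates change the slope of each component at the lowest value of its unobservable. If $K\ge3$ and the unobservables are pairwise dependent at their lowest point, all the functions $n_k$ are identified. Much sparser dependence is enough, and $K=2$ is covered under a curvature condition. We next let the aggregator be an unknown analytic function. For $K\ge 3$, it is identified together with the $n_k$ when the covariates move the slopes and the lower bounds of the components separately. Finally, we identify the joint distribution of the unobservables, either when its density is analytic or, for sums, under an analytic single crossing condition. This gives the joint distribution of all the potential outcomes, although ranks are not preserved.

The arguments use the lower tail and analytic continuation. Matzkin's theorem needs neither, so it is not a special case of ours. On the other hand, we use no completeness condition, no large support, and no second outcome. The distribution of the error is unrestricted, so the observed outcome need not have a lower bound.

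Several other papers identify many unobservables from one outcome. Beran and Hall (1992), Beran and Millar (1994), Hoderlein, Klemelä and Mammen (2010), and Masten (2018) study linear random coefficients, where the form of $n_k$ is known. The closest work is Lewbel and Pendakur (2017). They allow unknown functions, but each unobservable multiplies its regressor, so that a zero regressor switches it off. Fox and Gandhi (2011) allow general analytic random functions, with a countable set of types. Kotlarski (1967), Hu and Schennach (2008), and Blundell, Kristensen and Matzkin (2017) use several measurements or outcomes.

Our tools also have antecedents. Kitamura and Laage (2018) identify finite mixtures from the tails of ratios of conditional moment generating functions. D'Haultfœuille and Février (2015) exploit moving supports. Recovering an analytic function order by order from an asymptotic expansion is a device of inverse spectral theory (Guillemin and Uribe (2007)). An odd cycle condition like ours appears in linear factor analysis (Stanghellini (1997)). Lemma 3 is a support theorem of the kind introduced by Boman and Quinto (1987). We prove it directly, with a kernel in the spirit of Sjöstrand (1982).

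Section 2 describes the model. Section 3 identifies the functions and Section 4 the distributions. Section 5 gives examples in which identification fails, and Section 6 summarizes. The theorems are proved in Appendix A, using two lemmas from Appendix B.

## 2. The Model

We consider

(2.1) $\quad Y=r\big(n_1(X_1,\varepsilon_1),\dots,n_K(X_K,\varepsilon_K)\big)+\eta,$

where $Y$ and $X=(X_1,\dots,X_K)$ are observable, and $X$, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$, and $\eta$ are mutually independent. The coordinates of $\varepsilon$ may be dependent. Each $X_k$ takes values in a set $\mathcal X_k$, of any dimension.

We take as given the conditional distribution of $Y$ at every $x\in\mathcal X=\prod_k\mathcal X_k$. The distribution of $(Y,X)$ determines these if, for example, $\mathcal X$ lies in the support of $X$ and the $n_k$ are continuous in $x_k$. The whole analysis may be conditioned on further covariates.

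A *structure* is a list $(r,n_1,\dots,n_K,F_\varepsilon,F_\eta)$. A function is called analytic on a set if it is real analytic on a neighborhood of that set. We maintain the following:

(A.i) For each $k$ and $x\in\mathcal X_k$, $n_k(x,\cdot)$ is analytic on $[0,\infty)$, has a strictly positive derivative, and tends to infinity.

(A.ii) $r$ is analytic on a product of open intervals that contain the ranges of the $n_k$. It has strictly positive partial derivatives and tends to infinity in each argument.

(A.iii) $\varepsilon$ takes values in $[0,\infty)^K$. Near the origin, it has a density $c(e)\prod_k e_k^{\alpha_k-1}$, where $\alpha_k>0$, $c$ is $C^\infty$, and $c(0)>0$.

The exponents $\alpha_k$ are unknown. These assumptions do not restrict $F_\eta$, or $F_\varepsilon$ away from the origin, or the way in which $n_k$ depends on $x$.

The units of the unobservables and of the components are arbitrary. We fix them by choosing $\bar x\in\mathcal X$ and requiring that

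(2.2) $\quad n_k(\bar x_k,e)=e\quad$ and $\quad r(0,\dots,0,u_k,0,\dots,0)=u_k\quad$ for all $k$.

This is only a normalization. Let $\bar a_k=n_k(\bar x_k,0)$ and $\psi_k(u)=r(u,\bar a_{-k})-r(\bar a)$. Measure the $k$th component by $\psi_k(n_k)$ and its unobservable by $\psi_k(n_k(\bar x_k,\varepsilon_k))$, and move the constant $r(\bar a)$ into $\eta$. Then (2.2) holds, and (A.i)-(A.iii) are preserved. When $r$ is the sum, each component changes only by a constant. A structure that satisfies (A.i)-(A.iii) and (2.2) will be called *regular*.

**Definition:** *Two structures are observationally equivalent if they generate the same distribution of $Y$ given $X=x$, for every $x\in\mathcal X$. A feature of the true structure is identified in a set of structures if it is shared by every member of the set that is observationally equivalent to the true one.*

Our conditions will involve the *floor* and the *slope* of each component,

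$$a_k(x)=n_k(x,0),\qquad b_k(x)=\frac{\partial n_k(x,0)}{\partial e},$$

and the local dependence coefficients

$$\gamma_{jk}=\frac{\partial^2\log c(0)}{\partial e_j\,\partial e_k},\qquad j\ne k.$$

**Definition:** *The dependence graph has nodes $1,\dots,K$, and an edge between $j$ and $k$ whenever $\gamma_{jk}\ne0$.*

The graph is unaffected by the changes of units above. It has no edges when the $\varepsilon_k$ are independent. It has all its edges when the cross derivatives of $\log c$ are positive, which is the differential form of strict affiliation. An example is the density proportional to $(1+\sum_ke_k)^{-p}$, with $p>K$. For a normal distribution truncated to the orthant, the edges are the nonzero off-diagonal entries of the precision matrix.

Our first step is to remove the error. Let $S(x)=r(n_1(x_1,\varepsilon_1),\dots,n_K(x_K,\varepsilon_K))$ and $L(t,x)=E\exp(-tS(x))$. Throughout, a prime marks a second structure and never a derivative.

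**Lemma 1:** *Let two regular structures be observationally equivalent. Then, (i) for each $t>0$, $L'(t,x)/L(t,x)$ does not depend on $x$; (ii) $r(a(x))=r'(a'(x))$ for all $x$; and (iii) if $S(x)$ and $S'(x)$ have the same distribution for some $x$, then $F_\eta=F'_\eta$.*

**Proof of Lemma 1:** Since $S(x)$ is bounded below, $L(\cdot,x)$ is holomorphic on $\operatorname{Re}t>0$ and continuous up to the imaginary axis. By the reflection principle, such a function cannot vanish on an interval of that axis unless it is identically zero. The characteristic functions of $\eta$ and $\eta'$ are nonzero near the origin. Hence observational equivalence gives

(2.3) $\quad L(t,x)L'(t,x^*)=L'(t,x)L(t,x^*)\quad$ for all $x,x^*$,

first for small imaginary $t$, and then for all $t>0$. This is (i).

The origin is in the support of $\varepsilon$, so $-t^{-1}\log L(t,x)\to r(a(x))$ as $t\to\infty$. By (i), $r(a(x))-r'(a'(x))$ is constant, and by (2.2) it is zero at $\bar x$. This is (ii). Finally, the characteristic function of $S(x)$ is nonzero on a dense set, which gives (iii). ∎

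## 3. Identification of the Functions

The conditions in this section are imposed only on the true structure. A rival structure has to be regular, but it may have any pattern of dependence, including independence.

### 3.1. Specification I

Suppose first that $r(u)=\sum_ku_k$. Products of positive components, observed with a positive multiplicative error, reduce to this case by taking logarithms.

Call component $k$ *flexible* if

$$\frac{1}{b_k(x)^3}\,\frac{\partial^2n_k(x,0)}{\partial e^2}$$

is not a polynomial function of $1/b_k(x)$ on $\mathcal X_k$. This holds, for instance, if two covariate values give the same slope and different second derivatives.

**Assumption I.1:** For each $k$, $b_k$ takes infinitely many values on $\mathcal X_k$.

**Assumption I.2:** Each connected component of the dependence graph either contains a cycle of odd length, or has at least two nodes, one of which is flexible.

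Assumption I.1 asks for heteroskedasticity. It holds whenever $b_k$ is continuous and not constant on an interval, however short. Assumption I.2 holds, with no condition on the functions, when $K\ge3$ and all the $\gamma_{jk}$ are nonzero. When all the components are flexible, it says only that each unobservable is locally dependent on at least one other.

**Theorem 1:** *Suppose that the true structure is regular, that $r$ is the sum, and that Assumptions I.1 and I.2 are satisfied. Then $n_1,\dots,n_K$ are identified in the set of regular structures whose aggregator is the sum. So are $\alpha_1,\dots,\alpha_K$ and the Taylor series of $c/c(0)$ at the origin.*

Appendix A contains the proof. Informally, for large $t$,

$$\log E[\exp(-tY)\mid X=x]\approx h_0(t)+\sum_kh_k(t,x_k)+\sum_{j<k}\gamma_{jk}M_j(t,x_j)M_k(t,x_k),$$

where $M_k$ is the mean of the $k$th unobservable, in suitable units, when units of the population are weighted by $\exp(-tn_k)$. The additive terms determine each $h_k$ only up to a function of $t$. That function represents randomness which could be assigned either to component $k$ or to the error. Reassigning it multiplies $M_k$ by a factor. The last sum fixes the product of these factors along each edge of the graph, and around an odd cycle the products determine the factors. The proof carries this out order by order in $1/t$, while separating these terms from the unknown higher order dependence.

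### 3.2. Specification II

Suppose next that $r$ is unknown. Let $\mathcal X_k^0=\{x\in\mathcal X_k: a_k(x)=0\}$, the set of covariate values with the same floor as $\bar x_k$.

**Assumption II.1:** For each $k$, $b_k$ takes infinitely many values on $\mathcal X_k^0$.

**Assumption II.2:** For each $k$, $a_k(\mathcal X_k)$ contains an open interval.

**Assumption II.3:** Each connected component of the dependence graph contains a cycle of odd length.

The first two hold if $\bar x_k$ is interior to $\mathcal X_k$ and $x\map(a_k(x),b_k(x))$ is continuously differentiable, with rank two at $\bar x_k$.

**Theorem 2:** *Suppose that the true structure is regular and that Assumptions II.1-II.3 are satisfied. Then the following are identified in the set of all regular structures: the functions $n_1,\dots,n_K$, the function $r$ on the product of their ranges, the exponents $\alpha_k$, and the Taylor series of $c/c(0)$ at the origin.*

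The proof is also in Appendix A. Under these conditions, final output and basic inputs identify both the random technologies of the unobserved intermediate products and the technology that combines them.

## 4. Identification of the Distributions

Theorems 1 and 2 give the response of each component at each value of its unobservable. The distribution of the responses requires $F_\varepsilon$. We obtain it under either of two assumptions.

**Assumption D.1:** The density in (A.iii) is the density of $\varepsilon$ on all of $[0,\infty)^K$, and $c$ is analytic there.

**Assumption D.2:** Each $\mathcal X_k$ contains a segment, parametrized by a scalar $x$ in an open interval $J_k$, such that $n_k$ is analytic in $(x,e)$ on $J_k\times[0,\infty)$ and $\partial^2n_k/\partial x\,\partial e>0$ there.

Assumption D.2 says that higher types have larger marginal responses. It implies Assumption I.1.

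**Theorem 3:** *(3.I) Under the assumptions of Theorem 1 or of Theorem 2, together with Assumption D.1, $F_\varepsilon$ and $F_\eta$ are identified among those structures in the corresponding set that satisfy Assumption D.1.*

*(3.II) Under the assumptions of Theorem 1, together with Assumption D.2, $F_\varepsilon$ and $F_\eta$ are identified in the set of all regular structures whose aggregator is the sum.*

In (3.II), $F_\varepsilon$ may have atoms, gaps, or a singular part anywhere away from the origin. In both cases the whole structure is identified, and hence so is the joint distribution of the potential outcomes $S(x)+\eta$, $x\in\mathcal X$. In particular, we obtain the distribution of the individual effects $S(x^*)-S(x)$.

Matzkin's leading example is $\sum_kX_k\varepsilon_k$, for which her argument uses the values $X_k=0$. Suppose instead that each $X_k$ varies only over a short interval around 1, that $K\ge3$, and that (A.iii) holds with all $\gamma_{jk}\neq0$. By Theorems 1 and 3, no other regular sum of nonadditive random functions, with any error, generates the same data.

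## 5. The Role of the Assumptions

In the following examples, $r$ is the sum, $\mathcal X_k=(1/2,2)$, and $\bar x_k=1$.

*Dependence.* Let $n_k(x,e)=xe$. Let $\varepsilon_1$ and $\eta$ be standard exponential, with $\varepsilon_1$ independent of the other unobservables. Let $G_x$ be the distribution function of $x\varepsilon_1+\eta$. Form a second structure by setting $\eta'=0$, giving $\varepsilon_1'$ the distribution $G_1$ independently of the other unobservables, and letting

$$n_1'(x,e)=G_x^{-1}(G_1(e)).$$

The two structures are observationally equivalent. The function $G_x$ is analytic on $[0,\infty)$ and equals $u^2/(2x)+O(u^3)$, so $\sqrt{G_x}$ is analytic there with a positive derivative. Hence the second structure is regular, with $\alpha_1'=2$ and $b_1'(x)=\sqrt x$. Since $b_1(x)=x$, the first component is not identified. Thus one independent unobservable is enough to overturn Theorem 1.

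*Heteroskedasticity.* If $n_k(x,e)=a_k(x)+e$ for all $k$, the data depend on $F_\varepsilon$ only through the distribution of $\sum_k\varepsilon_k$. Interchanging $\varepsilon_1$ and $\varepsilon_2$ then gives an observationally equivalent structure.

*Analyticity.* Let $n_k(x,e)=e+(x-1)\chi(e)$. Here $\chi$ is smooth, has a derivative between 0 and 1, equals $e$ near 0, and is constant on $[1,\infty)$. Take a smooth positive density with all $\gamma_{jk}\neq0$. Add to it $\partial\psi/\partial e_1-\partial\psi/\partial e_2$, where $\psi\ne0$ is smooth, has small derivatives, and has compact support in $(1,\infty)^K$. The data do not change. Hence (3.I) is false if "analytic" is replaced everywhere by "infinitely differentiable."

## 6. Summary

Dependence among unobservables can identify nonadditive random functions from a noisy observation of their aggregate, without switch-off values and with local variation in the covariates. We have shown this for analytic functions of unobservables that are bounded below, under conditions on heteroskedasticity and on the dependence graph. Under further conditions, the aggregator and the distributions are identified as well.

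We have not studied estimation, and the use of analytic continuation suggests that it is severely ill-posed. We also do not know whether Theorem 1 holds for every graph without isolated nodes when no component is flexible.

## Appendix A

**Proof of Theorems 1 and 2:** Let the primed structure belong to the set named in the theorem and be observationally equivalent to the true one. In Specification I, put $\mathcal X_k^0=\mathcal X_k$. Let $\mathcal X^0=\prod_k\mathcal X_k^0$. A subscript $l$ on $r$, $g$, $D$, or $Q$ denotes the homogeneous part of degree $l$ of its Taylor series at the origin.

*Step 1: The floors and the aggregator.* In Lemma 1(ii), set $x_j=\bar x_j$ for all $j\ne k$. By (2.2), $a_k=a_k'$. In Specification II, Assumption II.2 then shows that $r=r'$ on an open box. Since both are analytic, they agree on the intersection of their domains, which is a box containing the product of the ranges of the $n_k$. So in both specifications we may write $r'=r$. Define

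$$\Lambda(s,x)=\log E\exp\big(-[S(x)-r(a(x))]/s\big),\qquad s>0.$$

By Lemma 1(i),

(1) $\quad\Lambda'(s,x)-\Lambda(s,x)$ does not depend on $x$.

*Step 2: An expansion of $\Lambda$.* Let $c_k(e)$ be the value of $c/c(0)$ at the point $e$ of the $k$th axis. For small $e$, define

$$\tau_k(e)=e\Big(\alpha_k\int_0^1v^{\alpha_k-1}c_k(ev)\,dv\Big)^{1/\alpha_k}.$$

This function is smooth, has derivative 1 at 0, and satisfies $\tau_k^{\alpha_k-1}d\tau_k=e^{\alpha_k-1}c_k(e)\,de$. Near the origin, the vector $(\tau_k(\varepsilon_k))_k$ therefore has density

$$c(0)\exp(g(z))\prod_kz_k^{\alpha_k-1},\qquad\text{where}\quad \exp g(\tau(e))=\frac{c(e)}{c(0)\prod_kc_k(e_k)}.$$

The function $g$ vanishes on the axes. Hence every monomial in its Taylor series involves at least two variables, and $g_2(z)=\sum_{j<k}\gamma_{jk}z_jz_k$.

Let $w_k=1/b_k(x_k)$, so that $w_k=1$ at $\bar x_k$. Define

$$N_k(x_k,u)=\tau_k\big(n_k(x_k,\cdot)^{-1}(a_k(x_k)+u)\big)=w_ku+O(u^2).$$

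Near the origin, the vector $U$ with coordinates $n_k(x_k,\varepsilon_k)-a_k(x_k)$ has density $c(0)\exp(Q(u))\prod_kw_k^{\alpha_k}u_k^{\alpha_k-1}$, where

$$Q(u)=\sum_kq_k(x_k,u_k)+g(N_1,\dots,N_K),\qquad q_k=(\alpha_k-1)\log\frac{N_k}{w_ku_k}+\log\frac{\partial_uN_k}{w_k}.$$

Let $x\in\mathcal X^0$. Then $S(x)-r(a(x))=r(U)$, and $r_1(u)=\sum_ku_k$. Choose a cube $[0,\rho]^K$ on which the formula for the density holds and $r(u)\ge\frac12\sum_ku_k$. The complement of the cube contributes an exponentially small amount to $\exp\Lambda$ as $s\downarrow0$. On the cube, substitute $u=sz$. Each derivative in $s$ of $\exp(Q(sz)-r(sz)/s)$ is bounded by a polynomial in $z$ times $\exp(-\frac12\sum_kz_k)$. We may therefore expand in $s$ and integrate term by term. This gives the asymptotic series

(2) $\quad\Lambda(s,x)\sim\log c(0)+\sum_k\big[\log\Gamma(\alpha_k)+\alpha_k\log(sw_k)\big]+\mathcal K,\qquad \mathcal K=\log E\exp V,$

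where

$$V=\sum_{l\ge1}s^lV_l,\qquad V_l=Q_l(Z)-r_{l+1}(Z).$$

The $Z_k$ are independent gamma variables with shapes $\alpha_k$ and unit scale, and $\mathcal K$ is a formal power series in $s$. By (1), no coefficient of $\mathcal K'-\mathcal K$ depends on $x\in\mathcal X^0$. Writing $\mu_{k,l}=EZ_k^l$, we have

(3) $\quad\mu_{k,l+1}=(\alpha_k+l)\mu_{k,l}\quad$ and $\quad\operatorname{Cov}(Z_k^l,Z_k)=l\mu_{k,l}$.

Call a function of $x$ *additive* if it is a sum of functions of the single $x_k$. Call a polynomial in $Z$ *separable* if it is a sum over $k$ of polynomials in $Z_k$ whose coefficients depend only on $x_k$. We will use two facts.

(a) A joint cumulant is additive if all its arguments are separable, because the $Z_k$ are independent. By multilinearity, it is also additive if one argument is separable and the others do not depend on $x$.

(b) Let $P(w)$ be a polynomial in which every monomial involves at least two variables. If $P(w)$ is additive on $\mathcal X^0$, then $P=0$. To see this, note that $P(w)-\sum_kP(w_k,1_{-k})+(K-1)P(1)$ vanishes on a product of infinite sets, by Assumption I.1 or II.1. So it vanishes identically, and $P$ has no mixed monomials.

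Write $wZ=(w_1Z_1,\dots,w_KZ_K)$. Then

(4) $\quad V_1=\text{separable}-r_2(Z),\qquad V_2=\text{separable}+g_2(wZ)-r_3(Z).$

*Step 3: The exponents and the slopes.* Compare the leading terms of (2) at $x$ and at $\bar x$. By (1), $w_k'=w_k^{\alpha_k/\alpha_k'}$ on $\mathcal X_k^0$.

The coefficient of $s^2$ in $\mathcal K$ is $EV_2+\frac12\operatorname{Var}V_1$. By (4) and (a), it equals $\sum_{j<k}\gamma_{jk}\alpha_j\alpha_kw_jw_k$ plus an additive function. The same formula holds for $\mathcal K'$. Every node $j$ has a neighbor $k$. Take differences between two values of $x_k$ with distinct $w_k$, and then between $x_j$ and $\bar x_j$. We obtain $w_j-1=C(w_j'-1)$ on $\mathcal X_j^0$, for a constant $C\ne0$.

A positive power other than the first is strictly convex or strictly concave, so it meets a line at most twice. Since $w_j$ takes infinitely many values, $\alpha_j'=\alpha_j$ and $w_j'=w_j$.

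*Step 4: The induction.* Let $D=g'-g$. We will show that, for every $m\ge1$,

$(H_m)\quad D(z)=O(|z|^m)$, and $N_k'-N_k=O(u^{m+1})$ for all $k$ and all $x_k\in\mathcal X_k^0$.

Step 3 gives $(H_1)$. Assume $(H_m)$, and write

$$N_k'-N_k=w_kd_k(x_k)u^{m+1}+O(u^{m+2}).$$

Then $q_k'-q_k=(\alpha_k+m)d_ku^m+O(u^{m+1})$, and

(5) $\quad Q'-Q=\sum_k(q_k'-q_k)+D(N')+\sum_{j<k}\gamma_{jk}w_jw_ku_ju_k(d_ju_j^m+d_ku_k^m)+O(|u|^{m+3}).$

Let $\Delta=V'-V=\sum_{l\ge m}s^l\Delta_l$, where $\Delta_l=Q_l'(Z)-Q_l(Z)$. For $v\in[0,1]$, let $W=V+v\Delta=\sum_ls^lW_l$. Differentiate $\log E\exp W$ in $v$ and expand in cumulants. Since $\Delta=O(s^m)$ and $W=O(s)$,

(6) $\quad\mathcal K'-\mathcal K=\int_0^1\Big\{E\Delta+\operatorname{Cov}(\Delta,W)+\tfrac12\operatorname{cum}(\Delta,W,W)\Big\}dv+O(s^{m+3}).$

Put $P_l(w)=E\,D_l(wZ)$. Every monomial of $P_l$ involves at least two variables, and $P_l=0$ only if $D_l=0$. We examine three coefficients of (6).

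The coefficient of $s^m$ is $\sum_k(\alpha_k+m)\mu_{k,m}d_k(x_k)+P_m(w)$. It does not depend on $x$. By (b), $D_m=0$, and then each $d_k$ is constant. Thus

$$\Delta_m=\sum_k(\alpha_k+m)d_kZ_k^m$$

is separable and does not depend on $x$.

The coefficient of $s^{m+1}$ is $E\Delta_{m+1}+\int_0^1\operatorname{Cov}(\Delta_m,W_1)\,dv$. By (4), (5), and (a), it equals $P_{m+1}(w)$ plus an additive function. By (b), $D_{m+1}=0$. It follows that $\Delta_{m+1}$ is separable. Since $m+1\ge2$, it also follows that $g_2'=g_2$. So $W_1$ and $W_2$ have the forms in (4).

The coefficient of $s^{m+2}$ is

$$E\Delta_{m+2}+\int_0^1\Big\{\operatorname{Cov}(\Delta_{m+1},W_1)+\operatorname{Cov}(\Delta_m,W_2)+\tfrac12\operatorname{cum}(\Delta_m,W_1,W_1)\Big\}dv.$$

By (a), the first and third terms in braces are additive, and the second is $\operatorname{Cov}(\Delta_m,g_2(wZ))$ plus an additive function. Using (5), the coefficient is therefore, up to an additive function,

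$$P_{m+2}(w)+\sum_{j<k}\gamma_{jk}w_jw_k\Big\{E\big[Z_jZ_k(d_jZ_j^m+d_kZ_k^m)\big]+\operatorname{Cov}(\Delta_m,Z_jZ_k)\Big\}.$$

By (3), the multiple of $d_j$ in these braces is

$$\alpha_k\mu_{j,m+1}+(\alpha_j+m)\,m\,\mu_{j,m}\,\alpha_k=(m+1)\alpha_k\mu_{j,m+1}.$$

Let $\delta_k=d_k\mu_{k,m+1}/\alpha_k$. We have shown that

$$P_{m+2}(w)+(m+1)\sum_{j<k}\gamma_{jk}\alpha_j\alpha_k(\delta_j+\delta_k)w_jw_k$$

is additive. By (b), it is the zero polynomial. Its two parts are homogeneous of different degrees, $m+2$ and $2$. Hence

(7) $\quad D_{m+2}=0$, and $\delta_j+\delta_k=0$ on every edge of the dependence graph.

On a connected component with an odd cycle, (7) forces all the $\delta_k$ to be zero. Step 5 gives the same conclusion for the other components allowed by Assumption I.2. So all $d_k=0$, and $(H_{m+1})$ holds.

*Step 5: Flexible nodes, in Specification I.* We keep the notation of Step 4 and its conclusions through (7). It is enough to show that $d_j=0$ when $j$ is flexible and has a neighbor. For $\beta>0$, let

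$$H_k(\beta)=\int_0^\rho N_k^{\beta-1}\,\partial_uN_k\,\exp(-u/s)\,du.$$

Since $r$ is the sum, we have, up to exponentially small terms,

(8) $\quad\Lambda=\log c(0)+\sum_k\log H_k(\alpha_k)+I,\qquad I=\log E\exp g(T),$

where the $T_k$ are independent and $ET_k^l=H_k(\alpha_k+l)/H_k(\alpha_k)$.

Write $\ell_k(u)=\log(N_k/(w_ku))=\theta_k(x_k)u+O(u^2)$ and

$$\ell_k'-\ell_k=d_ku^m+\tilde d_k(x_k)u^{m+1}+O(u^{m+2}).$$

Integration by parts gives $H_k(\beta)\sim\Gamma(\beta)(sw_k)^\beta E\exp(\beta\ell_k(sG))$, where $G$ is a gamma variable with shape $\beta+1$. Let $(\beta)_l=\beta(\beta+1)\cdots(\beta+l-1)$. Expanding as in (6),

(9) $\quad\log\dfrac{H_k'(\beta)}{H_k(\beta)}=(\beta)_{m+1}s^m\Big\{d_k+s\big[(\beta+m+1)\tilde d_k+m\beta d_k(\theta_k+\kappa_k)\big]\Big\}+O(s^{m+2}),$

where $\kappa_k=d_k/2$ if $m=1$ and $\kappa_k=0$ otherwise.

Thus $ET_k^l=(\alpha_k)_l(sw_k)^l(1+O(s))$. Passing to the primed structure multiplies this moment by $1+Cs^m+O(s^{m+1})$, with $C$ free of $x$. Let $M_k=ET_k$. The series for $I$ consists of $\sum_{j<k}\gamma_{jk}M_jM_k$, of $Eg_3(T)$, and of products of moments of total degree at least four. Since $D_l=0$ for $l\le m+2$,

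(10) $\quad I'-I=\sum_{j<k}\gamma_{jk}(M_j'M_k'-M_jM_k)+s^{m+3}\cdot(\text{a polynomial in }w)+O(s^{m+4}).$

In particular, $I'-I=O(s^{m+2})$. By (1) and (8), the square bracket in (9) is then free of $x$ when $\beta=\alpha_k$. That is,

$$\tilde d_k=\text{constant}-\frac{m\alpha_k}{\alpha_k+m+1}\,d_k\theta_k.$$

Substitute this into (9), with $\beta=\alpha_k+1$ and with $\beta=\alpha_k$, and subtract. We obtain

$$\log\frac{M_k'}{M_k}=(m+1)\delta_ks^m+(\text{constant}+C_kd_k\theta_k)s^{m+1}+O(s^{m+2}),$$

where $C_k=m(m+1)(\alpha_k+1)_m>0$. By (7), the terms in $s^m$ cancel along each edge. By (8) and (10), the coefficient of $s^{m+3}$ in $\Lambda'-\Lambda$ is therefore the sum of an additive function, a polynomial in $w$, and

$$\sum_{j<k}\gamma_{jk}\alpha_j\alpha_kw_jw_k\,(C_jd_j\theta_j+C_kd_k\theta_k).$$

This coefficient is free of $x$. Let $j$ be flexible and let $k$ be a neighbor of $j$. Take the difference between two values of $x_k$ with distinct $w_k$, and regard it as a function of $x_j$. It follows that $d_jw_j\theta_j$ is a polynomial in $w_j$. But the definition of $N_j$ gives

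$$2w_j\theta_j=\frac{d^2\tau_j(0)}{de^2}\,w_j^2-\frac{\partial^2n_j(x_j,0)}{\partial e^2}\,w_j^3,$$

which is not a polynomial in $w_j$. Hence $d_j=0$.

*Step 6: Conclusion.* By the induction, $g$ and $g'$ have the same Taylor series, and so do $N_k$ and $N_k'$ for $x_k\in\mathcal X_k^0$. By (2) at $\bar x$ and by (1), the asymptotic series of $\Lambda'-\Lambda$ is the constant $\log(c'(0)/c(0))$, at every $x\in\mathcal X$.

In Specification II, it remains to consider $x_k\notin\mathcal X_k^0$. Let $x=(x_k,\bar x_{-k})$ and $\lambda_j=\partial r(a(x))/\partial u_j$. Repeat Step 2 for the function $r(a(x)+u)-r(a(x))$, with the substitution $u_j=sz_j/\lambda_j$. The leading term gives $w_k'=w_k$. If $N_k'-N_k$ had a first nonzero term $w_kd_ku^{m+1}$, the coefficient of $s^m$ in $\Lambda'-\Lambda$ would be $(\alpha_k+m)\mu_{k,m}\lambda_k^{-m}d_k\ne0$. So $N_k$ and $N_k'$ have the same Taylor series for every $x_k$.

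By (2.2), $N_k(\bar x_k,\cdot)=\tau_k$. Hence $\tau_k$ and $\tau_k'$ have the same Taylor series. The same is then true of $n_k(x_k,\cdot)$ and $n_k'(x_k,\cdot)$, and by (A.i) these functions are equal. Finally, the series of the $\tau_k$ and of $g$ determine those of the $c_k$ and of $c/c(0)$. ∎

**Proof of Theorem 3:** By Theorem 1 or 2, the two structures have the same functions. By Lemma 1(iii), it is enough to show that $F_\varepsilon=F_\varepsilon'$.

In case (3.I), $\alpha=\alpha'$, and $c/c(0)=c'/c'(0)$ on the orthant by analytic continuation. Both densities integrate to one, so they are equal.

In case (3.II), let $\nu=F_\varepsilon\otimes F_\varepsilon'-F_\varepsilon'\otimes F_\varepsilon$. By (2.3) and the uniqueness of Laplace transforms, the image of $\nu$ under

$$(e,e^*)\mapsto\sum_kn_k(x_k,e_k)+\sum_kn_k(x_k^*,e_k^*)$$

is zero for all $x$ and $x^*$. Lemma 3, applied with $2K$ components, gives $\nu=0$. Taking the marginal on the first $K$ coordinates gives $F_\varepsilon=F_\varepsilon'$. ∎

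## Appendix B

Lemma 3 is a version of the Cramér-Wold theorem for nonlinear sums and local variation in $x$. It rests on the following approximation, in which $C_h$ denotes a constant that may depend on $h$ but not on $t$.

**Lemma 2:** *Let $I$ be a compact real interval containing 0. Let $p(x,e)$ be holomorphic on a neighborhood of $\{0\}\times I$ in $\mathbb C^2$, with $p(0,e)=0$ and $\partial_x\partial_ep(0,0)\ne0$. There are $\delta,\rho_0,C>0$ with the following property. For each polynomial $h$, each $\rho\in(0,\rho_0]$, and each $t\ge1$, there is a complex measure $\mu$ on $\{|x|\le C\rho\}$, of total variation at most $C_ht\exp(C\rho t)$, such that $h_t(e)=\int\exp(-tp(x,e))\,d\mu(x)$ satisfies*

$$|h_t-h|\le C_h\exp(-t\rho\delta/16)\ \text{ for }|e|\le\delta/2,\qquad|h_t|\le C_ht\exp(C\rho t)\ \text{ on }I.$$

**Proof:** For small $(\xi,\zeta)$, the equation $\partial_ep(x,\zeta)=\xi$ has a holomorphic solution $x=X(\xi,\zeta)$, with $X(0,\zeta)=0$. Let

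$$P(\xi,e,\zeta)=p(X(\xi,\zeta),e)-p(X(\xi,\zeta),\zeta).$$

This vanishes when $\xi=0$ and when $e=\zeta$. Also, $\partial_eP=\xi$ when $e=\zeta$. Hence

$$\partial_\xi P=(e-\zeta)\big(1+(e-\zeta)b\big)$$

for a holomorphic function $b$. With $\beta=b/(1+(e-\zeta)b)$, this can be written as

(1) $\quad 1=\Big(\dfrac1{e-\zeta}-\beta\Big)\partial_\xi P.$

Choose $\rho_0\le1$ and $M\geq 1$ so that $|b|$, $|\beta|$, and $|\partial_\xi\beta|$ are at most $M$ on the closed polydisc of radius $\rho_0$. Take $\rho_0$ small enough that $p(X,e)$ is also defined there for all $e\in I$. Let $\delta=\min\{\rho_0,1/(6M)\}$.

For $|\zeta|=\delta$, put $\omega=-\bar\zeta/\delta$. If $|e|\le\delta$, then $\operatorname{Re}[\omega(e-\zeta)]\ge|e-\zeta|^2/(2\delta)$. Integrating $\partial_\xi P$ therefore gives

(2) $\quad\operatorname{Re}P(v\omega,e,\zeta)\ge v|e-\zeta|^2/(4\delta)\quad$ for $0\le v\le\rho_0$.

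Define $A(e,\zeta)=t\int_0^{\rho\omega}\exp(-tP)\,d\xi$, where the integral is along the segment. By (1),

$$A=\frac{1-B}{e-\zeta}+R,\qquad B=\exp(-tP(\rho\omega,e,\zeta)),\qquad R=\int_0^{\rho\omega}\beta\,\partial_\xi\exp(-tP)\,d\xi.$$

Integration by parts and (2) give $|R|\le3M$. Consider the functions holomorphic on $|e|<\delta$ and continuous on the closed disc, with the supremum norm. On this space, the operator

$$\mathcal Rf(e)=\frac1{2\pi i}\oint_{|\zeta|=\delta}R(e,\zeta)f(\zeta)\,d\zeta$$

has norm at most $3M\delta\le1/2$. So $f-\mathcal Rf=h$ has a solution with $\|f\|\le2\|h\|$. Define

$$h_t(e)=-\frac1{2\pi i}\oint_{|\zeta|=\delta}A(e,\zeta)f(\zeta)\,d\zeta.$$

By Cauchy's formula, for $|e|<\delta$,

$$h_t(e)=h(e)-\frac1{2\pi i}\oint_{|\zeta|=\delta}\frac{B\,f(\zeta)}{\zeta-e}\,d\zeta.$$

For $|e|\le\delta/2$, (2) gives $|B|\le\exp(-t\rho\delta/16)$. This proves the first bound.

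Next, $\exp(-tP)=\exp(tp(X,\zeta))\exp(-tp(X,e))$, so $h_t$ is a superposition of the required form, and this form defines it on $I$. Finally, $X=O(\rho)$, and $p(X,e)=O(\rho)$ uniformly for $e$ in $I$ or in the disc. These estimates give the remaining bounds. ∎

**Lemma 3:** *For $k=1,\dots,d$, let $J_k$ be an open interval. Let $n_k$ be analytic on $J_k\times[0,\infty)$, increasing and unbounded in $e$, with $\partial_x\partial_en_k>0$. Let $S_x(e)=\sum_kn_k(x_k,e_k)$. If a finite signed measure $\nu$ on $[0,\infty)^d$ has image zero under $S_x$ for every $x\in\prod_kJ_k$, then $\nu=0$.*

**Proof:** Suppose that the support $\Sigma$ of $\nu$ is not empty, and let $y(x)=\min_{e\in\Sigma}S_x(e)$. Since the $n_k$ are increasing and unbounded in $e$, minimizers exist and are bounded locally uniformly in $x$. So $y$ is locally Lipschitz, and it is differentiable at some point $x^\circ$. Every minimizer at $x^\circ$ satisfies

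$$\partial_xn_k(x_k^\circ,e_k)=\partial y(x^\circ)/\partial x_k\quad\text{for all }k.$$

By single crossing, there is only one minimizer, $e^\circ$. Let $S=S_{x^\circ}-y(x^\circ)$ and $\Sigma_1=\Sigma\cap\{S\le1\}$. The set $\Sigma_1$ is compact, and $S>0$ on it except at $e^\circ$.

Put $p_k(x,e)=n_k(x_k^\circ+x,e)-n_k(x_k^\circ,e)$. For small $x\in\mathbb C^d$, define

$$G_t(x)=\int_{\Sigma_1}\exp\Big(-tS(e)-t\sum_kp_k(x_k,e_k)\Big)d\nu(e).$$

This is holomorphic in $x$. On a small polydisc of radius $R$, it is bounded by $\|\nu\|\exp(C_0Rt)$, where $C_0$ does not depend on $R$.

For real $x$, the same integral over all of $\Sigma$ is zero. For small real $x$, we also have $S+\sum_kp_k\ge1/2$ on the compact set $\{S=1\}$, and hence on $\{S\ge1\}$ by monotonicity. So $|G_t(x)|\le\|\nu\|\exp(-t/2)$ for such $x$.

We now use the two-constants theorem, in the following form. There is an absolute constant $\vartheta\in(0,1)$ such that a holomorphic function bounded by $M$ on a disc, and by $\epsilon M$ on a diameter, with $\epsilon\le1$, is bounded by $\epsilon^\vartheta M$ on the concentric disc of half the radius. Apply this to one variable at a time, with $R$ so small that $C_0R\le\vartheta^d/4$. We obtain

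(3) $\quad|G_t(x)|\le\|\nu\|\exp(-\vartheta^dt/4)\quad$ when all $|x_k|\le R/2$.

Let $h(e)=\prod_kh_k(e_k)$ be a monomial. Apply Lemma 2 to $p_k$ and $h_k$, with $e_k^\circ$ in place of 0 and with an interval that contains the $k$th projection of $\Sigma_1$. This gives constants $\delta_k$, a common constant $C$, and functions $h_{k,t}$.

Let $\Omega=\{e:|e_k-e_k^\circ|<\delta_k/2\text{ for all }k\}$. Choose $\kappa\in(0,\vartheta^d/4]$ so that $S\ge\kappa$ on $\Sigma_1\setminus\Omega$. Then choose $\rho$, admissible in Lemma 2, with $C\rho\le R/2$ and $dC\rho\le\kappa/2$. None of these choices depends on $h$.

By (3) and the bounds on the total variations,

$$\int_{\Sigma_1}\prod_kh_{k,t}\,\exp(-tS)\,d\nu=O\big(t^d\exp(-\kappa t/2)\big).$$

On $\Sigma_1\setminus\Omega$, both $\prod_kh_{k,t}\exp(-tS)$ and $h\exp(-tS)$ satisfy the same bound. On $\Omega$, the difference $\prod_kh_{k,t}-h$ is $O(\exp(-t\rho\min_k\delta_k/16))$. Hence there is $\kappa_0\in(0,1)$, independent of $h$, such that

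(4) $\quad\displaystyle\int_{\Sigma_1}h\exp(-tS)\,d\nu=O(\exp(-\kappa_0t))\quad$ as $t\to+\infty$.

The left side of (4) is the Laplace transform of a measure on $[0,1]$, namely the image under $S$ of $h\nu$ restricted to $\Sigma_1$. Multiplied by $\exp(\kappa_0t)$, it is an entire function of exponential type that is bounded on the imaginary axis and on the positive real axis. By the Phragmén-Lindelöf theorem, applied in each quadrant, this function is bounded on the right half-plane. By the Paley-Wiener theorem, the measure vanishes on $[0,\kappa_0)$.

Thus $\int_{\{S<\kappa_0\}}h\,d\nu=0$ for every monomial $h$. The set $\{S<\kappa_0\}$ is bounded, so the Weierstrass theorem shows that $\nu$ vanishes on it. But this set is a neighborhood of $e^\circ$ in the orthant, and $e^\circ$ belongs to the support of $\nu$. This contradiction proves the lemma. ∎
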